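\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbf E}

\begin{document}
\title{Which Casinos Have a Lattice of Gambles?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two friends enter a fair casino with a dollar each, hoping to leave with different distributions of wealth. They can place identical bets and differ only in when they go home. We show that this is exactly why fair gambles order distributions into a lattice. We consider any casino on a compact metric space of fortunes. Reachability is the closed order defined by the continuous utilities that no bet improves, and is assumed antisymmetric. The distributions reachable from a given start form a lattice if and only if, from each of them, any finitely many reachable targets can be met by stopping one common strategy. Equivalently, the gambler cannot reach a fortune at which two gambles have no common first step.

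We then ask when all distributions together form a lattice. In the same setting, this forces the fortunes to be a subset of the real line, with more always exchangeable for less. It also forces one curve, the best chance of reaching each goal, to decide feasibility as the Lorenz curve does. Conversely, these two properties give a lattice.
\end{abstract}

\section{Introduction}
Why should gambles form a lattice? Cuff, Cover, Kumar and Zhao \cite{cckz} order distributions of wealth by whether fair bets can turn one into another. They observe that any two mean-one distributions have a least degraded common descendant and a most degraded common ancestor, and they read both off the Lorenz curves. Every other casino orders distributions too. Its odds may be unfair or depend on the gambler's wealth, and its fortunes may be held in several currencies. We ask which of these orders are lattices.

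\begin{example}\label{ex}
The fortunes are $0,1,2,3$, and money may be thrown away. At $1$ or $2$ the gambler may stake a dollar at even money, winning with probability $1/3$. At $1$ there is also a long shot, which leads to $3$ with probability $1/5$ and otherwise to $0$.

No bet improves a utility with increments $v_1,v_2,v_3$ exactly when $0\le v_3\le 2v_2\le 4v_1$ and $v_2+v_3\le4v_1$. This cone has four extreme rays. With $s_k=\mathbf P(X\ge k)$, an exchange is therefore feasible when it increases none of the scores
\[
s_1,\quad s_1+2s_2,\quad s_1+2s_2+2s_3,\quad 3s_1+4s_2+8s_3 .
\]
Consider four distributions.
\[
\begin{array}{c|c|c}
 &\text{masses on }0,1,2,3&\text{scores}\\ \hline
\mu_1&0,\ 1,\ 0,\ 0&1,\ 1,\ 1,\ 3\\
\mu_2&3/4,\ 0,\ 0,\ 1/4&1/4,\ 3/4,\ 5/4,\ 15/4\\
\nu_1&3/4,\ 0,\ 1/8,\ 1/8&1/4,\ 3/4,\ 1,\ 11/4\\
\nu_2&4/5,\ 0,\ 0,\ 1/5&1/5,\ 3/5,\ 1,\ 3
\end{array}
\]
Each $\mu_i$ can be exchanged for each $\nu_j$. A least degraded descendant of $\mu_1$ and $\mu_2$ would need the scores $1/4,3/4,1,3$. The first three force it to be $\nu_1$, so there is none.

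If the long shot is removed, the order becomes a lattice, although the casino is still unfair. What destroys the lattice here is the choice between two bets.
\end{example}

The lattice property has been studied order by order. It holds for the usual stochastic and convex orders on the line \cite{kr,nendel} and fails for their multivariate versions \cite{kko,ms}. Yang and Yang \cite{yy} recently characterized the stochastic orders that can be implemented by gambles, which is the class considered here. For a transient Markov process, the stopping distributions are ordered by their potentials \cite{rost}, and potential theory supplies the lattice operations \cite{mok,bbc}. In the axioms of \cite{bbc} the infimum is required to commute with addition. We assume only that the order is a lattice, and we know of no earlier converse under that hypothesis.

Theorem~\ref{main} shows that the distributions reachable from a given start form a lattice exactly when stopping is the only decision the gambler needs to make. It holds on any compact metric space, for the closed antisymmetric orders of Section~\ref{sec:def}, with no symmetry of the bets and no ordering of the fortunes. The main new step is the necessity, which compares the chances of undoing two competing gambles. Theorem~\ref{money} shows that a lattice on all distributions must look like the one in \cite{cckz}: wealth is a number, a curve decides feasibility, and one lattice operation is pointwise on curves.

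\section{Casinos}\label{sec:def}
\subsection{Definition}
Let $S$ be a compact metric space of fortunes, and let $\PP(S)$ be its probability laws with the weak topology. Write $\mu(u)=\int u\,d\mu$. As in \cite{ds}, a casino offers at each $x\in S$ a set of bets, each described by the law of the next fortune. Let $\U$ consist of the continuous $u$ with $\gamma(u)\le u(x)$ for every $x$ and every bet $\gamma$ at $x$. For finite positive measures define
\[
\mu\succeq\nu\iff \mu(u)\ge\nu(u)\quad\text{for all }u\in\U .
\]
Let $D(\mu)=\{\nu:\mu\succeq\nu\}$ be the set \emph{downstream} of $\mu$. The symbol $\le$ between measures means setwise domination.

The set $\U$ is a closed convex cone, contains the constants, and is stable under minima. \emph{We assume throughout that $\U$ separates points.} By the Stone--Weierstrass theorem $\U-\U$ is then dense in $C(S)$, so the assumption says that $\succeq$ is antisymmetric.

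A \emph{gamble} at $x$ is any law in $D(\delta_x)$, and it is \emph{nontrivial} if it differs from $\delta_x$. Gambles include sequences of bets, privately randomized bets (the air gambles of \cite{cckz}), and their limits. A \emph{strategy} is an adapted process $X_0,\dots,X_n$ in which the law of $X_{k+1}$, given the past, is a gamble at $X_k$.

A \emph{common first step} of nontrivial gambles $\nu_1,\nu_2$ at $x$ is a nontrivial gamble $\rho$ at $x$ with $\rho\succeq\nu_1,\nu_2$. We call $x$ a \emph{fork} if two nontrivial gambles at $x$ have no common first step.

The fair casino of \cite{cckz} has $S=[0,\infty]$, and $\U$ consists of the bounded continuous nondecreasing concave functions. On mean-one laws, $\succeq$ is the Lorenz order. At $0<x<\infty$, a sufficiently small even-money bet is a common first step of any two nontrivial gambles.

\subsection{Properties}
Relations $\mu\succeq\nu$ can be added and scaled, common summands can be cancelled, and weak limits preserve them. Each $D(\mu)$ is compact and convex. We also use the following facts.

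\begin{enumerate}
\item \emph{Kernels.} By the Strassen--Meyer theorem \cite{strassen}, \cite[Ch.~XI]{meyer}, $\mu\succeq\nu$ if and only if $\nu=\mu\kappa$ for a Borel kernel with $\kappa(x)$ a gamble at $x$ for every $x$. All our kernels are of this kind. In particular $D(\mu_1+\mu_2)=D(\mu_1)+D(\mu_2)$.

\item \emph{A strict utility.} Take $(u_k)$ dense in $\U$ and put $p=\sum_k2^{-k}u_k/(1+\|u_k\|_\infty)$. If $\mu\succeq\nu$ and $\mu\ne\nu$, then $\mu(p)>\nu(p)$. Minimizing $p$ over a nonempty compact set of measures thus gives a minimal element, which is least if the set is directed downward. The same holds upward.

\item \emph{Terminal measures.} Call $\zeta$ terminal if $D(\zeta)=\{\zeta\}$. Every $D(\mu)$ contains one by Property 2. Sums of terminal measures are terminal by Property 1. Any part $\zeta'\le\zeta$ of a terminal measure is terminal, since moving $\zeta'$ would move $\zeta$.

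\item \emph{Thinning.} If $\nu$ is a gamble at $x$ and $0<a\le1$, then $a\nu+(1-a)\delta_x$ is a gamble upstream of $\nu$. By cancellation, every nontrivial gamble is such a thinning of a gamble with no atom at $x$. If two gambles have a common first step, then so do their thinnings: thin the step by the smaller factor. So gambles with no atom at $x$ suffice to test for a fork.

\item \emph{The goal curve.} For $t\in S$ put
\[
U_\mu(t)=\max\{\nu(\{t\}):\nu\in D(\mu)\}.
\]
The map $(\nu,t)\mapsto\nu(\{t\})$ is upper semicontinuous. Hence the maximum exists and $U$ is jointly upper semicontinuous. It is monotone for $\succeq$, and it is additive and homogeneous in $\mu$ by Property 1. Antisymmetry gives $U_\nu(x)<1$ for every nontrivial gamble $\nu$ at $x$.

\item \emph{Selection.} Let $Z\subset S\times Y$ be Borel, with $Y$ compact metric. Its projection on $S$ is universally measurable. For each law $\rho$ there is a Borel map $y$ with $(x,y(x))\in Z$ for $\rho$-almost every $x$ in the projection. This follows from the Jankov--von Neumann theorem \cite[Thm.~18.1]{kechris}.
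\end{enumerate}

The triples $(x,\nu_1,\nu_2)$ with a common first step form a $\sigma$-compact set, as one sees by requiring $\rho(p)\le p(x)-1/k$. Property 6 therefore applies to forks and to the pairs of gambles that witness them.

\section{Lattices and Forks}
\subsection{Characterization}
\begin{theorem}\label{main}
For a casino as in Section~\ref{sec:def} and a starting law $\mu_0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $D(\mu_0)$ is a lattice.
\item[(b)] Every law in $D(\mu_0)$ gives the set of forks probability zero.
\item[(c)] For every $\mu\in D(\mu_0)$ and $\nu_1,\dots,\nu_n\in D(\mu)$, there are a strategy with $X_0\sim\mu$ and stopping times $T_1,\dots,T_n\le n$ such that $X_{T_i}\sim\nu_i$ for all $i$.
\item[(d)] For every $\mu\in D(\mu_0)$ and $\nu_1,\nu_2\in D(\mu)$, there is $\rho$ with
\[
\mu\succeq\rho\succeq\nu_1,\nu_2
\quad\text{and}\quad\rho\le\nu_1+\nu_2 .
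\]
\end{enumerate}
\end{theorem}

We prove (a)$\Rightarrow$(d), then (d)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d), and finally (d)$\Rightarrow$(a).

It is convenient to work with pieces of laws. Let $\M$ be the cone of positive measures dominated by a multiple of some law in $D(\mu_0)$. Suppose $\eta\le\lambda\in D(\mu_0)$, and choose a terminal $\zeta\in D(\lambda-\eta)$. Then
\begin{equation}\label{pad}
D(\eta)+\zeta=D(\eta+\zeta)\subset D(\mu_0).
\end{equation}
Thus $\M$ contains everything downstream of its members. Under (a), $D(\eta)$ is a lattice for every $\eta\in\M$.

Condition (d) also extends to starting measures $\eta\in\M$. Scale $\eta$ so that \eqref{pad} holds, and apply (d) to $\eta+\zeta$ and $\nu_i+\zeta$. The result has the form $\rho+\zeta$ with $\eta\succeq\rho\succeq\nu_1,\nu_2$. The positive measure $\nu_1+\nu_2+\zeta-\rho$ is downstream of $\nu_1+\zeta$, so it dominates $\zeta$. Hence $\rho\le\nu_1+\nu_2$.

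\subsection{Converse}
The idea is to thin two gambles until each can be undone with the same best probability $1-c$. If they share no first step, a lattice forces the two losses to cost only $c$ together, whereas they cost $2c$.

\begin{IEEEproof}[Proof that (a) implies (d)]
Choose $\rho$ minimal subject to $\mu\succeq\rho\succeq\nu_1,\nu_2$, and write $\nu_i=\rho\kappa_i$. Let $B$ be the set of $x$ at which both $\kappa_1(x)$ and $\kappa_2(x)$ are nontrivial. We show that $\rho(B)=0$. Then almost every point is left in place by one of the kernels, which gives $\rho\le\nu_1+\nu_2$.

\emph{Step 1: equalize the risks.} On $B$ put
\[
e_i(x)=1-U_{\kappa_i(x)}(x),\qquad c=\min(e_1,e_2)>0,
\]
\[
\pi_i(x)=\frac{c(x)}{e_i(x)}\kappa_i(x)
+\Big(1-\frac{c(x)}{e_i(x)}\Big)\delta_x .
\]
By Property 5 these are Borel kernels, and
\begin{equation}\label{ret}
U_{\pi_i(x)}(x)=1-c(x).
\end{equation}
For any positive measure $\omega\le2\rho|_B$, we claim that
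\begin{equation}\label{tight}
\omega\succeq\xi\succeq\omega\pi_1,\omega\pi_2
\quad\Longrightarrow\quad\xi=\omega .
\end{equation}
Indeed, $\xi\succeq\omega\kappa_i$, so the law $(\rho-\omega/2)+\xi/2$ lies between $\rho$ and both $\nu_i$. By minimality it equals $\rho$.

\emph{Step 2: find a common descendant.} The lattice $D(\rho)$ has a least element by Property 2. Write it as $\rho\beta$ for a kernel $\beta$. For $\rho$-almost every $x$, the law $\beta(x)$ is least in $D(\delta_x)$. Otherwise, for some $k$, Property 6 would let us change $\beta$ on a set of positive measure so as to lower $\rho\beta(u_k)$.

By \eqref{ret}, $\pi_i(x)\succeq(1-c(x))\delta_x+c(x)\tau$ for some law $\tau$. Cancellation gives $\delta_x\succeq\tau$, so $\tau\succeq\beta(x)$. For almost every $x\in B$ and both $i$ we therefore have
\begin{equation}\label{gam}
\pi_i(x)\succeq\gamma(x):=(1-c(x))\delta_x+c(x)\beta(x).
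\end{equation}

\emph{Step 3: take a join.} Let $\eta$ be the restriction of $\rho$ to a Borel subset of $B$. In the lattice $D(2\eta)$, let $\sigma$ be the least upper bound of
\[
\eta\pi_1+\eta\gamma\quad\text{and}\quad\eta\pi_2+\eta\gamma .
\]
Both $\eta+\eta\gamma$ and $\eta\pi_1+\eta\pi_2$ are upper bounds in $D(2\eta)$, the second by \eqref{gam}. Writing $c\eta$ for the measure with density $c$, we have
\[
\eta+\eta\gamma=\omega+(c\eta)\beta,\qquad\omega=(2-c)\eta .
\]
The measure $(c\eta)\beta\le\rho\beta$ is terminal. So $\sigma=\xi+(c\eta)\beta$ with $\omega\succeq\xi$. Cancelling $(c\eta)\beta$ in $\sigma\succeq\eta\pi_i+\eta\gamma$ gives
\[
\xi\succeq\eta\pi_i+(1-c)\eta\succeq\omega\pi_i .
\]
By \eqref{tight}, $\xi=\omega$, and so $\sigma=\eta+\eta\gamma$. Comparison with the other upper bound gives
\[
\eta\pi_1+\eta\pi_2\succeq\eta+\eta\gamma .
\]

\emph{Step 4: count what can be recovered.} The subset of $B$ was arbitrary. Testing against the countably many $u_k$ shows that, for almost every $x\in B$,
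\[
\pi_1(x)+\pi_2(x)\succeq\delta_x+\gamma(x).
\]
The right side has mass at least $2-c(x)$ at $x$. By \eqref{ret} and additivity, the left side can bring at most $2-2c(x)$ to $x$. Since $c>0$ on $B$, we conclude that $\rho(B)=0$.
\end{IEEEproof}

\subsection{One Strategy for All Targets}
\begin{IEEEproof}[Proof that (d) implies (b)]
Suppose $\lambda\in D(\mu_0)$ charges the forks. By Properties 4 and 6 and Lusin's theorem, there are a compact $B$ with $\lambda(B)>0$ and continuous kernels $\kappa_1,\kappa_2$ on $B$ with the following property. For each $x\in B$, the gambles $\kappa_1(x),\kappa_2(x)$ have no atom at $x$ and no common first step.

Fix $x$ in the support of $\lambda|_B$. Let $\eta_m\in\M$ be the normalized restriction of $\lambda|_B$ to the ball of radius $1/m$ about $x$. Then $\eta_m\to\delta_x$ and $\eta_m\kappa_i\to\kappa_i(x)$. Apply (d) to $\eta_m$ and $\eta_m\kappa_i$, and pass to a subsequential limit. We obtain
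\[
\delta_x\succeq\rho\succeq\kappa_1(x),\kappa_2(x),
\qquad\rho\le\kappa_1(x)+\kappa_2(x).
\]
Thus $\rho(\{x\})=0$ and $\rho$ is a common first step, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof that (b) implies (c)]
We use induction on $n$, for all starting laws $\mu\in\M$. The case $n=1$ is Property 1.

Choose $\rho$ minimal subject to $\mu\succeq\rho\succeq\nu_1,\dots,\nu_n$, and write $\nu_i=\rho\kappa_i$. At a fortune that is not a fork, any finitely many nontrivial gambles have a common first step, by repeated use of the definition. Suppose all $n$ gambles $\kappa_i(x)$ were nontrivial on a set of positive $\rho$-measure. By (b) and Property 6 we could take a common first step there. This would lower $\rho(p)$ while staying upstream of every $\nu_i$, contrary to minimality.

So, up to a $\rho$-null set, $S$ splits into Borel sets $E_1,\dots,E_n$ with $\kappa_i(x)=\delta_x$ on $E_i$. First gamble from $\mu$ to $X_1\sim\rho$. If $X_1\in E_i$, put $T_i=1$. Then continue with the $(n-1)$-step strategy and stopping times that the induction provides for the start $\rho|_{E_i}$ and the targets $(\rho|_{E_i})\kappa_j$, $j\ne i$, all normalized. The law of $X_{T_j}$ is $\sum_i(\rho|_{E_i})\kappa_j=\nu_j$.
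\end{IEEEproof}

\begin{IEEEproof}[Proof that (c) implies (d)]
Let $\rho$ be the law of $X_{\min(T_1,T_2)}$. Clearly $\rho\le\nu_1+\nu_2$. For $u\in\U$ the process $u(X_k)$ is a supermartingale, so optional sampling gives $\mu\succeq\rho\succeq\nu_1,\nu_2$.
\end{IEEEproof}

Since $D(\mu_0)$ is compact, (c) can be applied to a finite $\varepsilon$-net. One finite strategy then serves every reachable target to within $\varepsilon$, in any given metric for weak convergence.

\subsection{Direct Part}
This part adapts the reduction and decomposition arguments for cones of potentials \cite{mok,bbc}. We use functionals on $\M$ so that no regularity of value functions is needed.

Assume (d). For $\eta\in\M$ and $\nu_1,\nu_2\in D(\eta)$, the positive measure $\nu_1+\nu_2-\rho$ is downstream of both $\nu_i$. Hence $D(\eta)$ has a least element $\underline\eta$, which is its only terminal element. The map $\eta\mapsto\underline\eta$ is additive by Property 3.

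A \emph{functional} will be an additive, positively homogeneous real function on $\M$, bounded in absolute value by a constant times the mass. Let $\C$ be the cone of functionals that preserve $\succeq$. Each $u\in\U$ defines one by integration. Let $\C_0\subset\C$ consist of those that vanish on terminal measures; they are nonnegative. For any functional $f$ put
\[
\widehat f(\eta)=\sup\{f(\tau):\tau\in D(\eta)\}.
\]
By Property 1 this is additive, and it is the least member of $\C$ above $f$.

\begin{lemma}\label{red}
If $u,v\in\C$ and $f=u-v$, then $u-\widehat f\in\C$.
\end{lemma}
\begin{IEEEproof}
Let $\tau,\tau'\in D(\eta)$ and take $\rho$ from (d). Since $\tau+\tau'-\rho\in D(\tau)$,
\begin{align*}
\widehat f(\tau)&\ge f(\tau')+u(\tau)-u(\rho)+v(\rho)-v(\tau)\\
&\ge f(\tau')+u(\tau)-u(\eta).
\end{align*}
Taking the supremum over $\tau'$ gives $(u-\widehat f)(\eta)\ge(u-\widehat f)(\tau)$.
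\end{IEEEproof}

\begin{lemma}\label{refine}
If $a_1+a_2=b_1+b_2$ with all terms in $\C_0$, then there are $w_{ij}\in\C_0$ with row sums $a_i$ and column sums $b_j$.
\end{lemma}
\begin{IEEEproof}
Consider the arrays in $\C_0$ whose remainders $a_i'=a_i-\sum_jw_{ij}$ and $b_j'=b_j-\sum_iw_{ij}$ lie in $\C_0$. They are bounded and closed under pointwise limits. Zorn's lemma gives one that is maximal in the pointwise order.

Put $f=a_1'-b_2'=b_1'-a_2'$. Then $\widehat f\in\C_0$, and by Lemma~\ref{red} it can be added to $w_{11}$. So $\widehat f=0$, which gives $a_1'\le b_2'$ and $b_1'\le a_2'$. The same argument for the other three entries shows that all four remainders are equal. Their common value can be added to $w_{11}$, so it is zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof that (d) implies (a)]
Fix $\nu_1,\nu_2\in D(\mu_0)$. For $u\in\C$ define
\[
\Lambda(u)=\inf\{f_1(\nu_1)+f_2(\nu_2):f_i\in\C,\ f_1+f_2=u\}.
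\]
For every common descendant $\tau$ of $\nu_1$ and $\nu_2$,
\begin{equation}\label{sand}
u(\tau)\le\Lambda(u)\le\min\{u(\nu_1),u(\nu_2)\}.
\end{equation}

The map $\Lambda$ is homogeneous and subadditive. Put $u^\circ(\eta)=u(\eta)-u(\underline\eta)$, so that $u^\circ\in\C_0$. Since $\underline{\nu_1}=\underline{\nu_2}=\underline{\mu_0}$, the quantity $\Lambda(u)-u(\underline{\mu_0})$ is the same infimum taken over decompositions of $u^\circ$ in $\C_0$. Lemma~\ref{refine} splits any decomposition of $u^\circ+v^\circ$ into one of $u^\circ$ and one of $v^\circ$. Hence $\Lambda$ is additive.

It is also increasing. Suppose $u\le v=g_1+g_2$, with all terms in $\C$. Put $f_1=\widehat{u-g_2}$ and $f_2=u-f_1$. Then $f_i\le g_i$, and $f_i\in\C$ by Lemma~\ref{red}. So $\Lambda(u)\le\Lambda(v)$.

Thus $\Lambda$ extends to a positive linear form on $\U-\U$, with $\Lambda(1)=1$ by \eqref{sand}. By density it is integration against a law $\sigma$. Now \eqref{sand} says that $\sigma$ is the greatest lower bound of $\nu_1$ and $\nu_2$.

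Finally, the upper bounds of $\nu_1,\nu_2$ in $D(\mu_0)$ form a nonempty compact set that is closed under meets. It has a least element by Property 2. This completes the proof of Theorem~\ref{main}.
\end{IEEEproof}

\subsection{Finite Casinos}
\begin{theorem}\label{finite}
If $S$ is finite, a casino has no forks if and only if its order is that of a casino with a single bet $H(x)$, possibly trivial, at each fortune.
\end{theorem}
\begin{IEEEproof}
Let $K$ be the cone of signed measures that are nonnegative on $\U$. It is closed and contains no line, so it is generated by its extreme rays. By Property 1, each extreme ray is spanned by some $\delta_x-\nu$, with $\nu$ a nontrivial gamble at $x$.

Suppose two such generators at the same $x$ have a common first step $\rho$. Then
\[
\delta_x-\nu_i=(\delta_x-\rho)+(\rho-\nu_i),
\]
so both are multiples of $\delta_x-\rho$. Without forks there is thus at most one extreme ray at each fortune, and it supplies $H(x)$. Where there is none, put $H(x)=\delta_x$.

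Conversely, let the bets be $H(x)$ and put $N=\{x:H(x)\ne\delta_x\}$. Each step of the chain $H$ from $N$ lowers $p$ in expectation by at least a fixed positive amount. So the submatrix $H_N$ satisfies $H_N^k\to0$. By Farkas' lemma,
\begin{equation}\label{cone}
K=\Big\{\sum_{y\in N}s_y(\delta_y-H(y)):s\ge0\Big\}.
\end{equation}
Let $\nu$ be a nontrivial gamble at $x$, and let $s\ne0$ represent $\delta_x-\nu$. If $x\notin N$ or $s_x=0$, comparing coordinates gives $s\le sH_N$, and iteration gives $s=0$. So $x\in N$ and $s_x>0$. Then $(1-a)\delta_x+aH(x)\succeq\nu$ for all small $a>0$. Hence $x$ is not a fork.
\end{IEEEproof}

Without its long shot, Example~\ref{ex} is such a casino. The bets are the even-money ones at $1$ and $2$, and discarding a dollar at $3$.

When $S$ is infinite, condition (c) takes the place of the Markov chain. We do not construct a process in continuous time.

\section{A Lattice Forces Money and a Curve}
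Say that the fortunes are \emph{money} if $S$ can be identified homeomorphically with a compact subset of $[0,1]$, containing $0$ and $1$, so that $\delta_x\succeq\delta_y$ exactly when $x\ge y$. In that case $\PP(S)=D(\delta_1)$.

\begin{theorem}\label{money}
For a casino as in Section~\ref{sec:def} with at least two fortunes, the following are equivalent.
\begin{enumerate}
\item[(i)] $\PP(S)$ is a lattice.
\item[(ii)] The fortunes are money, and there are no forks.
\item[(iii)] The fortunes are money, and for all laws $\mu,\nu$,
\[
\mu\succeq\nu\iff U_\mu(t)\ge U_\nu(t)\ \text{ for all }t\in S.
\]
\end{enumerate}
When these hold, the meet of $\mu$ and $\nu$ has goal curve $\min(U_\mu,U_\nu)$.
\end{theorem}

In the fair casino, a mean-one law with Lorenz curve $L$ has
\[
t\,U_\mu(t)=\E\min(X,t)=\min_{0\le v\le1}\{L(v)+t(1-v)\}
\]
for $0<t<\infty$. So (iii) extends the Lorenz criterion of \cite{cckz}.

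\begin{IEEEproof}
\emph{(i) implies (ii).} By Property 2, $\PP(S)=D(\mu_0)$ for some $\mu_0$. This set contains every point mass, so there are no forks by Theorem~\ref{main}.

Given $x$ and $y$, condition (d) provides $\rho\succeq\delta_x,\delta_y$ carried by $\{x,y\}$. If $\rho$ charges $x$, Property 1 gives $\delta_x\succeq\delta_y$. Otherwise $\delta_y\succeq\delta_x$. The fortunes are therefore linearly ordered, and $p$ is continuous and strictly increasing along them. As $S$ is compact, a rescaling of $p$ is the required identification.

\emph{Rounding.} When fortunes are money, let $A_m$ consist of the least and greatest points of each nonempty set $S\cap[k/m,(k+1)/m]$. Rounding up or down to $A_m$ moves a fortune by at most $1/m$ and gives laws $\mu^+\succeq\mu\succeq\mu^-$. Below, $A$ is a finite subset of $S$ containing $0$ and $1$. By Property 1, the restriction of $\succeq$ to $\PP(A)$ is the order of the casino on $A$ whose bets are the gambles carried by $A$.

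\emph{(ii) implies (iii).} The casino on $A$ has no forks. Indeed, for two gambles carried by $A\setminus\{x\}$, condition (d) gives a common first step carried by the same set. Take $H$ from Theorem~\ref{finite}. Here $N=A\setminus\{0\}$, because these are the fortunes with a nontrivial gamble.

Put $G=(I-H_N)^{-1}$. For $\mu,\nu\in\PP(A)$, the coefficients of $\mu-\nu$ in the basis $\delta_y-H(y)$ are $(\mu-\nu)|_N\,G$. Also $G(x,t)=g_t(x)G(t,t)$, where $g_t(x)$ is the probability that the chain started at $x$ ever visits $t$. By \eqref{cone},
\[
\mu\succeq\nu\iff\mu(g_t)\ge\nu(g_t)\ \text{ for all }t\in N.
\]
Running the chain until it reaches $t$ or $0$ shows that $U_\mu(t)\ge\mu(g_t)$. The reverse inequality follows by applying the criterion to
\begin{equation}\label{two}
\mu\succeq U_\mu(t)\delta_t+(1-U_\mu(t))\delta_0 ,
\end{equation}
which holds because any other outcome can be discarded. This proves (iii) for finitely supported laws.

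For general laws, $U_\mu\ge U_\nu$ implies $U_{\mu^+}\ge U_{\nu^-}$, and so $\mu^+\succeq\nu^-$. Letting $m\to\infty$ gives $\mu\succeq\nu$. The opposite implication is Property 5.

\emph{(iii) implies (i).} Put $h_t(x)=U_{\delta_x}(t)$. We first show that on $\PP(A)$ only the goals in $A$ matter.

Let $Q$ be the set of functions $u:S\to[0,1]$ with $u(0)=0$ and $u(1)=1$ whose integrals preserve $\succeq$ on finitely supported laws. It is convex, compact under pointwise convergence, and contains $h_t$ for $t>0$.

In fact $Q$ is the closed convex hull of these $h_t$. Otherwise some $u\in Q$ and some finitely supported signed measure $\sigma$ satisfy $\sigma(u)<\inf_{t>0}\sigma(h_t)$. Add multiples of $\delta_1$ and $\delta_0$ to make this infimum and the total mass zero. By (iii), the positive part of $\sigma$ is upstream of its negative part, which contradicts $\sigma(u)<0$. By Milman's theorem \cite{phelps}, every extreme point of $Q$ is therefore the pointwise limit of a net $h_{t_i}$.

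Define $Q_A$ in the same way on $A$, and let $f$ be an extreme point of $Q_A$. Put
\[
\bar f(x)=\max\{\nu(f):\nu\in\PP(A),\ \delta_x\succeq\nu\}.
\]
Property 1 shows that $\bar f\in Q$, and it is the least extension of $f$ in $Q$. If it is the average of two members of $Q$, both extend $f$, so both equal $\bar f$. Thus $\bar f$ is extreme. Write $\bar f=\lim h_{t_i}$, and pass to a subnet with $t_i\to t\in S$.

Let $b$ be the least point of $A$ with $f(b)=1$. Then $\bar f(x)=1$ exactly when $x\ge b$, and $\bar f\ge h_b$ by \eqref{two}. For each $s\in S$ with $s<b$ we have $\bar f(s)<1$, so eventually $t_i>s$. This forces $t\ge b$. Indeed, if $t<b$, the choice $s=t$ produces a point $s'\in S\cap(t,b)$, and the choice $s=s'$ contradicts $t_i\to t$. Upper semicontinuity now gives $\bar f\le h_t\le h_b$. Hence $f=h_b|_A$.

The cone $K$ of the casino on $A$ is thus cut out by $|A|-1$ inequalities in the space of signed measures of mass zero, which has dimension $|A|-1$. Since $K$ contains no line, it has exactly $|A|-1$ extreme rays. Each is spanned by some $\delta_x-\nu$, which is positive only at $x$. Each $x>0$ has such a ray, because $\delta_x-\delta_0\in K$. So there is exactly one at each $x>0$, and $\PP(A)$ is a lattice by Theorems~\ref{finite} and~\ref{main}.

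Now let $\mu_1,\mu_2\succeq\nu_1,\nu_2$ in $\PP(S)$. The lattice $\PP(A_m)$ contains a law between the $\mu_i^+$ and the $\nu_j^-$, and a subsequential limit lies between the $\mu_i$ and the $\nu_j$. The lower bounds of any two laws are therefore directed upward, and their upper bounds are directed downward. These sets are compact and contain $\delta_0$ and $\delta_1$, respectively. Property 2 gives (i).

\emph{The meet.} Fix $t$ and let $a=\min(U_\mu(t),U_\nu(t))$. By \eqref{two}, $a\delta_t+(1-a)\delta_0$ is downstream of both laws, hence of their meet. So the goal curve of the meet is at least $a$ at $t$. It is at most $a$ by monotonicity.
\end{IEEEproof}

\section{Finding Forks}
\subsection{Several Currencies}
By Theorem~\ref{money}, no casino on a square, a circle, or three segments joined at a point makes all laws a lattice, whatever bets it offers. The laws reachable from one fortune can still form a lattice. The classical example is Brownian motion in a ball, where the meet comes from the minimum of two Green potentials. A choice of direction rules this out.

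\begin{corollary}
Let $S\subset\mathbb R^d$ be compact, and let all bets preserve the mean. Suppose the supports of two nontrivial bets at $x$ have convex hulls that meet only in $x$. Then $x$ is a fork, and $D(\delta_x)$ is not a lattice.
\end{corollary}
\begin{IEEEproof}
Minus the distance to either hull is concave, so it lies in $\U$. A law upstream of both bets is therefore carried by both hulls, and equals $\delta_x$.
\end{IEEEproof}

This recovers the failure of the multivariate convex order \cite{ms}. It applies equally to any smaller menu of fair bets that keeps two such directions, for instance betting one currency at a time.

\subsection{A House Edge}
\begin{corollary}
Let $S=[0,1]$, let money be discardable, and let $0<\theta<1$. Suppose the outcome $Y$ of every bet at every fortune $z$ satisfies
\[
\E(Y-z)^+\le\theta\,\E(z-Y)^+ .
\]
If equality holds for a binary bet at $x$ with outcomes on both sides of $x$, then $x$ is a fork, and $D(\delta_x)$ is not a lattice.
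\end{corollary}
\begin{IEEEproof}
Put $\varphi(y)=\max(y,\theta y)$. This function is subadditive, and strictly so for arguments of opposite signs. Every bet at $z$ has $\E\varphi(Y-z)\le0$. By subadditivity all translates of $\varphi$ lie in $\U$, so every gamble satisfies the same inequality.

Let the binary bet lose $s>0$, and suppose it has a common first step with $\delta_{x-s/2}$. Let $Z$ be the outcome of that step. Property 1 and the inequality for gambles give $Z\ge x-s/2$. Gamble on from $Z$ to an outcome $Y$ with the law of the binary bet. Then
\[
0=\E\varphi(Y-x)\le\E\varphi(Z-x)+\E\varphi(Y-Z)\le0 .
\]
So both expectations on the right vanish, and $Z-x$ and $Y-Z$ almost surely do not have opposite signs. As the step is nontrivial, $Z<x$ with positive probability. On that event $Y\le Z$, so $Y=x-s<Z$. Thus $\E[\varphi(Y-Z)\mid Z]$ is negative there and nonpositive elsewhere, a contradiction.
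\end{IEEEproof}

This covers any finite list of subfair binary games, such as red-and-black, at any permitted stakes. Take $\theta$ to be the best ratio of expected gain to expected loss, and $x$ a fortune at which a best game can be played.

\end{document}
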